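# Stretched-Exponential Mixing of U-turn Chains below the Class Transition of Sparse Random Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

U-turn chains sample by repeatedly masking part of a sentence and regenerating it. Simulations on the Random Hierarchy Model indicate that larger masks repair the loss of ergodicity suffered by single-token moves. We determine the limits of this repair in deep hierarchies, for an exact denoiser and rules drawn independently at each level. Fix the vocabulary size $v$, the branching factor $s$ and the number $m\le v^{s-1}/2$ of rules per symbol, and let the sentence length $d$ grow. There is an exponent $\gamma\in(0,1)$ such that, almost surely, the smallest mask giving an irreducible chain has size $d^{\gamma+o(1)}$. The mixing time is $\exp(d^{\gamma+o(1)})$ at every fixed masking fraction below the class transition, the point where a single U-turn begins to change the root. For large $v$, the size of $\gamma$ changes sharply at the birthday scale $sm^2=v^{s-1}$. A constant factor below this scale, $\gamma$ is at least of order $1/\log v$. A constant factor above it, $\gamma$ is smaller than every power of $1/v$. For $m=v^{\alpha+o(1)}$ with $\alpha<(s-1)/2$, we identify the limit of $\gamma$ as $v\to\infty$.

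## 1 Introduction

A local sampler is useful when many small moves can accomplish what one small move cannot. Kang, Levi, Wegner, Korchinski and Wyart [1] build such a sampler from a diffusion model. Each step of their *U-turn chain* corrupts the current sample and then denoises it.

They study this chain on the Random Hierarchy Model (RHM) [2], a random grammar of depth $L$ with sentences of length $d=s^L$ and rule density $f=m/v^{s-1}$. A branching heuristic predicts that single-token moves lose ergodicity below a density $f_{\rm per}\simeq 1/s-1/s^2$. Simulations at depths $4$ and $8$ show that raising the masking fraction $\rho$ can restore it.

How much can this conclusion be strengthened? One could hope that a bounded mask always connects the language, or that any fixed $\rho>0$ gives polynomial mixing. We show that both hopes fail at large depth. We assume throughout an exact denoiser and independent rules at different levels.

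**(i) A lower bound with a matching upper bound.** Fix $v,m,s$ with $f\le1/2$, a range that contains $f_{\rm per}$. Let $\rho_*$ be the masking fraction above which one U-turn changes the root with probability bounded away from zero. Almost surely $\rho_*>0$, and for every fixed $0<\rho<\rho_*$,
$$t_{\rm mix}=\exp\big(d^{\gamma+o(1)}\big)\qquad(L\to\infty).$$
The exponent $\gamma>0$ does not depend on $\rho$ (Theorem 1). Enlarging the mask therefore leaves it unchanged throughout the range in which a single step preserves the root.

**(ii) A sharp threshold.** For large $v$, the depth at which this obstruction appears is governed by
$$\kappa:=\frac{sm^2}{v^{s-1}}.$$
If $\kappa\le1-\varepsilon$, the required mask size doubles every $O(\log v)$ levels on average. If $\kappa\ge1+\varepsilon$, then with high probability $s^2$ masks give mixing in $d^{O(\log v)}$ steps, up to depth $\exp(v^{1/40})$ (Theorem 2). The boundary lies at $f=(sv^{s-1})^{-1/2}$, far below $f_{\rm per}$.

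**(iii) The exponent.** If $v\to\infty$ and $m=v^{\alpha+o(1)}$ with $\alpha<(s-1)/2$, then $\gamma$ converges to the solution of a deterministic flow problem (Theorem 3). For $s=2$ and $\alpha=1/4$, the limit is the binary logarithm of the golden ratio.

### 1.1 Additional related works

**Mask-and-resample dynamics.** The class transition of a single U-turn was identified in [3, 4] by mean-field theory and simulation. Sana et al. [5] bound the mixing time of single-token resampling in masked language models. Their upper bound assumes weak influences, and their lower bound assumes a basin with a uniform score margin. We know of no earlier proof of superpolynomial mixing in the RHM when a constant fraction of the tokens is resampled at each step.

**Dynamics on trees.** Berger, Kenyon, Mossel and Peres [6] prove polynomial relaxation bounds for ergodic Glauber dynamics on regular trees. In their setting internal vertices are updated directly, whereas a U-turn reaches them only through the leaves. Our upper bound is a recursion over subtrees, in the spirit of their block dynamics.

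**Concatenated codes.** We treat the RHM as a concatenated code. The multiplication of distances under concatenation is classical [7]. Converting distances into stretched-exponential error bounds through the Bhattacharyya parameter is a technique from polar coding [8, 9]. Quantum codes generated on trees are studied in [10]. Our contribution is to show that the distance exponent determines the mixing time, and to evaluate it for random grammars.

## 2 General Formalism

### 2.1 The Random Hierarchy Model

Fix integers $s,v\ge2$ and $1\le m\le v^{s-1}$. A *table* is an injective map $R:[v]\times[m]\to[v]^s$. The tuples $R(a,\cdot)$ are the *rules* of the symbol $a$. Let $R_1,R_2,\dots$ be independent uniform tables. "Almost surely" refers to this sequence.

The model of depth $L$ lives on the $s$-ary tree with leaves at level $0$ and root at level $L$. The root symbol, or *class*, is uniform. A node at level $\ell$ chooses one of the rules of its symbol in $R_\ell$ uniformly and writes it on its children. A labelling produced in this way is a *derivation*, and its leaves form a *sentence*.

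By injectivity, a sentence determines its derivation. Let $\Omega_L(a)$ be the set of sentences of class $a$. The law $\pi$ of the sentence is uniform on $\Omega_L=\bigcup_a\Omega_L(a)$.

### 2.2 U-turn chains

A U-turn draws a mask $M\subseteq[d]$ and resamples the sentence from $\pi$, given the tokens outside $M$. We write $U_\rho$ for the kernel that masks positions independently with probability $\rho$, and $U^{(k)}$ for the kernel that masks a uniform $k$-set.

Both kernels are averages of orthogonal projections in $L^2(\pi)$, so they are reversible and positive semidefinite. Their Dirichlet form is
$$\mathcal E(F)=\mathbb E_M\,\mathcal E_M(F),\qquad \mathcal E_M(F)=\mathbb E_\pi\operatorname{Var}(F\mid x_{M^c}),$$
and $\mathcal E_M(F)$ increases with $M$. The mixing time $t_{\rm mix}$ is the time needed to come within total variation distance $1/4$ of $\pi$ from every initial sentence.

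A stationary step changes the class with probability $\sum_a\mathcal E(\mathbf 1_{\Omega_L(a)})$. For $U_\rho$, call this probability $p_L(\rho)$. It is nondecreasing in $\rho$. We define the *class transition* of the sequence of tables as
$$\rho_*:=\sup\{\rho\in[0,1]:\ \liminf_{L\to\infty}p_L(\rho)=0\}.$$

### 2.3 Distances between classes

Let $D_\ell(a,b)$ be the least Hamming distance between $\Omega_\ell(a)$ and $\Omega_\ell(b)$, and set
$$D^-_\ell=\min_{a\ne b}D_\ell(a,b),\qquad D^+_\ell=\max_{a\ne b}D_\ell(a,b).$$
No move of fewer than $D^-_L$ tokens changes the class. In the other direction, distances also bound the mixing time, although the sentences that attain them may be very atypical.

**Proposition 1.** *Fix any tables and let $r=\min(d,\ s\max_{\ell\le L}D_\ell^+)$. Suppose that the mask contains each given set of $r$ positions with probability at least $\theta>0$. Then*
$$t_{\rm mix}\le\theta^{-1}v^{CrL},$$
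*where $C$ depends only on $s$. One may take $\theta=\rho^r$ for $U_\rho$, and $\theta=d^{-r}$ for $U^{(k)}$ with $k\ge r$.*

The proof is in App. A.

## 3 Ergodicity and mixing at large depth

### 3.1 All classes separate at the same rate

**Proposition 2.** *There is a constant $\gamma=\gamma(v,m,s)\in[0,1)$ such that, almost surely, both $D_L^-$ and $D_L^+$ equal $d^{\gamma+o(1)}$. For every $K\ge1$,*
$$\frac1K\,\mathbb E\log_sD^-_K\ \le\ \gamma\ \le\ \frac1K\,\mathbb E\log_sD^+_K,\tag{1}$$
*and both bounds tend to $\gamma$ as $K\to\infty$. If $f\le1/2$, then $\gamma>0$.*

**Proof.** Let $\tilde D^\pm_K$ be the distances computed from $R_{\ell+1},\dots,R_{\ell+K}$. Cutting derivations at level $\ell$ gives
$$D^-_{\ell+K}\ge D^-_\ell\tilde D^-_K,\qquad D^+_{\ell+K}\le D^+_\ell\tilde D^+_K.\tag{2}$$
By Fekete's lemma, the left side of (1) converges to its supremum $\gamma^-$, and the right side to its infimum $\gamma^+$. The strong law of large numbers, applied to blocks of $K$ tables for each $K$, gives almost surely
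$$\gamma^-\le\liminf_L\tfrac1L\log_sD_L^-\le\limsup_L\tfrac1L\log_sD^+_L\le\gamma^+.$$

We next show that $\gamma^-=\gamma^+$. Suppose a set $S$ of at least two symbols has pairwise distances at most $D$ at some level. Some choice of the next table gives $\min(v,|S|^s)$ symbols a rule in $S^s$. These symbols have pairwise distances at most $sD$. Start from a closest pair and repeat this $v$ times. Whatever the first $\ell$ tables are, the event
$$D^+_{\ell+v}\le s^vD^-_\ell\tag{3}$$
thus has conditional probability at least some $c=c(v,m,s)>0$.

By (2), the event (3) implies $D_L^+\le s^{L-\ell}D_L^-$ for all $L\ge\ell+v$. Trying $\ell=L-jv,\dots,L-2v,L-v$ gives
$$\mathbb P\big(\log_s(D_L^+/D_L^-)>jv\big)\le(1-c)^j,$$
where the left side is zero if $jv>L$. Hence $\mathbb E\log_s(D_L^+/D_L^-)$ is bounded, and $\gamma^-=\gamma^+=:\gamma$.

With positive probability $D_1^-=1$ and (3) holds at $\ell=1$. Then $D^+_{v+1}\le s^v$, so (1) gives $\gamma<1$.

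Finally, let $f\le1/2$ and choose disjoint $m$-sets $B_0,B_1\subseteq[v]^{s-1}$. Encode each symbol $a$ by bits $a_1,\dots,a_K$, with $K=\lceil\log_2v\rceil$. At level $i$, give $a$ the rules $\{a\}\times B_{a_i}$. For these tables,
$$D_i(a,b)\ge D_{i-1}(a,b)+\mathbf 1\{a_i\ne b_i\},$$
so $D_K^-\ge2$. They occur with positive probability, and (1) gives $\gamma>0$. $\square$

### 3.2 Larger U-turns stay slow below the class transition

**Theorem 1.** *Fix $v,m,s$ with $\gamma>0$, as holds whenever $f\le1/2$. Almost surely, the following statements hold as $L\to\infty$.*

1. *The least $k$ for which $U^{(k)}$ is irreducible is $d^{\gamma+o(1)}$.*
2. *The class transition satisfies $\rho_*>0$.*
3. *For every fixed $\rho\in(0,\rho_*)$, both $U_\rho$ and $U^{(\lceil\rho d\rceil)}$ have*
$$t_{\rm mix}=\exp\big(d^{\gamma+o(1)}\big).$$
*For each $\varepsilon>0$, either chain started from $\pi$ keeps its class during the first $\exp(d^{\gamma-\varepsilon})$ steps, with probability tending to one.*

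**Proof.** *Irreducibility and upper bounds.* By Proposition 2, the number $r$ in Proposition 1 is $d^{\gamma+o(1)}$, which is $o(d)$. The least irreducible mask size lies between $D_L^-$ and $r$, proving part 1. Proposition 1 also gives the upper bound in part 3.

*Positivity of $\rho_*$.* Take $K$ large enough that $\mathbb P(D_K^-\ge2)>0$. Let $X_1,X_2,\dots$ be the values of $\tilde D_K^-$ for consecutive blocks of $K$ tables, and set
$$\Pi_n=X_1\cdots X_n,\qquad \Sigma=\sum_{n\ge0}\Pi_n^{-1}.$$
The $X_n$ are independent and identically distributed, so
$$\mathbb E\Sigma=\frac1{1-\mathbb E[1/X_1]}<\infty.\tag{4}$$

Call a leaf *vulnerable* if it is masked. Call a node at level $nK$ vulnerable if at least $X_n$ of its $s^K$ descendants at level $(n-1)K$ are vulnerable. At these levels, only vulnerable nodes can change their symbol in a U-turn.

Under $U_\rho$, the probability $e_n$ of being vulnerable satisfies $e_0=\rho$ and $e_n\le(s^Ke_{n-1})^{X_n}$. Thus $e_n\le(\rho s^{K\Sigma})^{\Pi_n}$. Since $p_{nK}(\rho)\le e_n$ and $\Pi_n\to\infty$,
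$$\rho_*\ge s^{-K\Sigma}>0.\tag{5}$$

*The lower bound up to $\rho_*$.* Fix a rational $\rho\in(0,1)$. In the model of depth $\ell$, let $W_a$ be the law of the masked sentence $z$ given the class $a$. Define
$$Z_\ell=\max_{a\ne b}\sum_z\sqrt{W_a(z)W_b(z)}.$$
Given $z$, the old and new classes are independent posterior samples. Hence
$$p_\ell(\rho)=\frac1v\sum_{a\ne b}\sum_z\frac{W_a(z)W_b(z)}{\sum_cW_c(z)}.$$
Each fraction is at most $\sqrt{W_aW_b}$. Conversely, we may apply the Cauchy–Schwarz inequality with $\sum_z\sum_cW_c(z)=v$. These two observations give
$$p_\ell(\rho)\le vZ_\ell,\qquad Z_\ell^2\le v^2p_\ell(\rho).\tag{6}$$

A symbol has $\nu=m^{(s^K-1)/(s-1)}$ equally likely expansions through $K$ levels. Given the expansion, the masked subtrees are independent. Expansions of different symbols differ in at least $\tilde D^-_K$ places. Subadditivity of the square root therefore gives
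$$Z_{\ell+K}\le\nu\,Z_\ell^{\tilde D^-_K}.$$
The same argument gives $Z_{\ell+j}\le\nu Z_\ell$ for $j\le K$. Iterating from a level $\tau$,
$$Z_{\tau+nK}\le(\nu^{\Sigma}Z_\tau)^{\Pi_n},\tag{7}$$
where $\Pi_n$ and $\Sigma$ are now computed from the tables above $\tau$.

Let $\tau$ be the first level with $Z_\tau\le e^{-A}$. By (6), it is finite on the event $\{\rho<\rho_*\}$. It is a stopping time, so on $\{\tau<\infty\}$ the later tables are again independent and uniform. The probability that $\tau<\infty$ and $\nu^\Sigma Z_\tau\ge1$ is thus at most $\mathbb P(\Sigma\log\nu\ge A)$, which vanishes as $A\to\infty$.

Moreover, $\frac1n\log_s\Pi_n\to\mathbb E\log_sD_K^-$ almost surely. Let $A\to\infty$ and then $K\to\infty$ in (7). Almost surely, for every rational $\rho\in(0,\rho_*)$,
$$p_L(\rho)\le vZ_L\le\exp\big(-d^{\gamma-o(1)}\big).\tag{8}$$

For any real $\rho\in(0,\rho_*)$, choose a rational $\rho'\in(\rho,\rho_*)$. For large $d$, the mask of $U_{\rho'}$ has at least $\lceil\rho d\rceil$ elements with probability at least $1/2$. By monotonicity of $\mathcal E_M$, each chain in part 3 changes class in a stationary step with probability $p\le2p_L(\rho')$.

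A union bound over steps now proves that the class persists. At time $t_{\rm mix}$, however, the class equals its initial value with probability at most $1/v+1/4\le3/4$. Hence $t_{\rm mix}\ge1/(4p)$, and (8) completes the proof. $\square$

### 3.3 The obstruction sets in at a birthday threshold

The tables used to prove $\gamma>0$ in Proposition 2 are rare when $v$ is large. We now ask when typical tables separate the classes. Two given symbols have, on average, about $\kappa=sm^2/v^{s-1}$ pairs of rules that differ in exactly one position. A one-token difference can climb the tree only through such coincidences.

**Theorem 2.**

*(a) Suppose $\kappa<1$ and let $K=\lceil2\log v/\log(1/\kappa)\rceil$. Then*
$$\gamma\ge\frac{\log_s2}{2K},\qquad \mathbb E\log_s(1/\rho_*)\le4K.$$

*(b) Fix $s$ and $\varepsilon>0$. Suppose $\kappa\ge1+\varepsilon$ and $v\ge v_0(s,\varepsilon)$. With probability at least $1-\exp(-v^{1/40})$, every depth $1\le L\le\exp(v^{1/40})$ satisfies $D_L^+\le s$ and*
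$$t_{\rm mix}\le d^{C(s)\log v}$$
*for all $U^{(k)}$ with $s^2\le k\le d$ and all $U_\rho$ with $\rho\ge1/d$. Moreover, $\gamma\le3\exp(-v^{1/40})$.*

If $m\le v^\alpha$ for a fixed $\alpha<(s-1)/2$, then $K$ stays bounded as $v\to\infty$. In that regime $\gamma$ stays bounded away from zero, and so does $\rho_*$ in probability.

**Proof of (a).** All graphs below are simple and undirected, and $\bar\delta$ denotes mean degree. Given a graph $\Gamma$ on $[v]^s$ and a table $R$, let $R^*\Gamma$ be the graph on $[v]$ that joins $a\ne b$ when some rule of $a$ is adjacent to some rule of $b$.

Two distinct tuples are rules of different symbols with probability $v(v-1)m^2/(v^s(v^s-1))\le f^2$. Therefore
$$\mathbb E\,\bar\delta(R^*\Gamma)\le\mu\,\bar\delta(\Gamma),\qquad\mu:=m^2/v^{s-1}.\tag{9}$$

For a graph $H$ on $[v]$, let $H^{\square s}$ join two tuples that are adjacent in $H$ in one position and equal in all others. Its mean degree is $s\bar\delta(H)$. The graphs $H_\ell=\{ab:D_\ell(a,b)=1\}$ satisfy $H_{\ell+1}=R_{\ell+1}^*H_\ell^{\square s}$. By (9), the expected number of edges of $H_K$ is at most $\binom v2\kappa^K\le1/2$.

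Thus $\mathbb P(D_K^-\ge2)\ge1/2$, and (1) gives the bound on $\gamma$. Also $\mathbb E[1/X_1]\le3/4$, so (4) and (5) give the bound on $\rho_*$. $\square$

Part (b) requires showing that (9) is nearly attained, level after level. This is done in App. B.

### 3.4 The exponent at large vocabulary

A *pattern* of height $K$ is a nonempty set of leaves of the $s$-ary tree of depth $K$, together with all their ancestors. For $0<\beta\le s-1$, a *$\beta$-flow* on a pattern $T$ is a map $\phi:T\to[0,1]$ such that
$$\sum_{c\in T\text{ child of }u}\phi(c)\ \ge\ \phi(u)+\beta$$
at every internal node $u$ of $T$. In the application, $T$ is the set of nodes where two derivations differ, and $v^{\phi(u)}$ is the number of alternative symbols available at $u$.

Let $N_K$ be the least number of leaves of a pattern of height $K$ that carries a $\beta$-flow. The full tree carries $\phi\equiv1$, so $N_K\le s^K$. Cutting a pattern at one level gives $N_{K+K'}\ge N_KN_{K'}$. Hence the limit
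$$\Lambda_s(\beta):=\lim_KN_K^{1/K}=\sup_KN_K^{1/K}$$
exists.

**Theorem 3.** *Fix $s$ and $0\le\alpha<(s-1)/2$, and put $\beta=s-1-2\alpha$. If $v\to\infty$ with $m=v^{\alpha+o(1)}$, then*
$$\gamma(v,m,s)\longrightarrow\log_s\Lambda_s(\beta).$$
*One has $\Lambda_s(\beta)\ge1+\beta$, with equality when $\beta$ is an integer. For a positive integer $q$, the number $\Lambda_s(1/q)$ is the solution $\lambda>1$ of*
$$\lambda^{-\lfloor(q+1)/2\rfloor}+\lambda^{-\lceil(q+1)/2\rceil}=1.\tag{10}$$

The proof is in App. C. For binary trees, the theorem gives the following values.

| Rules per symbol $m$ | Limit of $\gamma$ as $v\to\infty$ |
|---|---|
| $v^{o(1)}$ | $1$ |
| $v^{1/4}$ | $\log_2\frac{1+\sqrt5}2\approx0.694$ |
| $v^{1/3}$ | $1/2$ |
| $v^{2/5}$ | $1/3$ |

## 4 Conclusion

In a deep RHM with fixed vocabulary and $f\le1/2$, one exponent governs three quantities: the distance between classes, the smallest irreducible mask, and the logarithm of the mixing time below the class transition. Polynomial mixing at a fixed masking fraction therefore requires $\rho\ge\rho_*$. At large vocabulary, typical tables create this obstruction when $\kappa\le1-\varepsilon$, and only rare tables do when $\kappa\ge1+\varepsilon$.

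**Future directions.** The mixing time above $\rho_*$ and the behaviour of $\gamma$ in the window $\kappa=1+o(1)$ are not determined here. It would also be useful to treat grammars that reuse one table at every level, where our independence arguments do not apply.

**Limitations.** Theorem 1 is asymptotic in the depth, so it does not contradict the simulations in [1]. For large $v$ and $\kappa\ge1+\varepsilon$, Theorem 2(b) shows that it becomes relevant only at enormous depths. We bound $\rho_*$ but do not compute it. Finally, our lower bound concerns memory of the class, which need not produce a visible plateau in the token overlap measured in [1].

## Appendix A. From distances to mixing times

We prove Proposition 1 by establishing a Poincaré inequality.

**Setup.** Add a node at level $L+1$ whose $v$ equally likely rules select the class. Every node then has at most $v^s$ rules. For a node $u$, let $P_u$ be conditional expectation given all symbols that are not strictly below $u$. Fix $F:\Omega_L\to\mathbb R$. With norms in $L^2(\pi)$, put
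$$V_\ell=\max_{u\text{ at level }\ell}\|F-P_uF\|,\qquad G(x)=\max_{y\in\Omega_L,\ d_H(x,y)\le r}|F(x)-F(y)|,$$
where $d_H$ is Hamming distance. Then $V_0=0$ and $V_{L+1}^2=\operatorname{Var}F$.

Fix $u$ at level $\ell\ge1$. For $1\le j\le\ell$, let $Q_j$ be the product of the commuting projections $P_w$ over the descendants $w$ of $u$ at level $\ell-j$. Telescoping gives
$$\|F-Q_jF\|\le s^jV_{\ell-j}.$$
Now condition on the symbols $\omega$ that are not strictly below $u$, and write $\mathbb E_\omega$ and $\|\cdot\|_\omega$ for the conditional mean and norm. Given $\omega$, the function $Q_1F$ is the mean of $F$ given the rule used at $u$. We bound its oscillation.

**Comparing two rules.** Take two distinct rules available at $u$. By the choice of $r$, they extend to derivations $x,y$ of the subtree whose leaves differ in at most $r$ positions. Let $S$ be the set of internal nodes of the subtree that are ancestors of these positions. It has at most $r$ nodes on each level.

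For $1\le j\le\ell$, let $A_j$ be the event that every node of $S$ above level $\ell-j$ uses the same rule as in $x$. Define $A_j'$ in the same way from $y$. Each event has conditional probability at least $v^{-srj}$. The events $A_1$ and $A_1'$ specify only the two rules at $u$.

Let $j<\ell$. Given $\omega$, both $A_j$ and $Q_jF$ depend only on symbols at levels at least $\ell-j$. Given those symbols, the probability of $A_{j+1}$ is a constant times $\mathbf 1_{A_j}$. It follows that
$$\mathbb E_\omega[Q_jF\mid A_{j+1}]=\mathbb E_\omega[Q_jF\mid A_j]=\mathbb E_\omega[F\mid A_j].$$
By Cauchy–Schwarz and $(j+1)/2\le j$,
$$\big|\mathbb E_\omega[F\mid A_{j+1}]-\mathbb E_\omega[F\mid A_j]\big|\le v^{srj}\|F-Q_jF\|_\omega.\tag{11}$$
The same bound holds for the primed events.

If an internal node of the subtree lies outside $S$, then $x$ and $y$ have the same leaves below it, and hence the same symbol at it. Replacing the rules of $x$ on $S$ by those of $y$ is therefore a bijection from $A_\ell$ to $A'_\ell$. It changes at most $r$ tokens. Since $\pi$ is uniform,
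$$\big|\mathbb E_\omega[F\mid A_\ell]-\mathbb E_\omega[F\mid A'_\ell]\big|\le\mathbb E_\omega[G\mid A_\ell]\le v^{sr\ell}\|G\|_\omega.\tag{12}$$

**The recursion.** Summing (11) along both sequences of events and adding (12) bounds the oscillation of $Q_1F$. Consequently,
$$\|F-P_uF\|_\omega\le\|F-Q_1F\|_\omega+2\sum_{j=1}^{\ell-1}v^{srj}\|F-Q_jF\|_\omega+v^{sr\ell}\|G\|_\omega.$$
Take the $L^2$ norm over $\omega$ and set $b=sv^{sr}$. This gives
$$V_\ell\le3\sum_{j=1}^{\ell-1}b^jV_{\ell-j}+b^\ell\|G\|.$$
By induction, $V_\ell\le(4b)^\ell\|G\|$.

**Comparison with the chain.** For a set $I$ of $r$ positions, at most $v^r$ sentences agree with a given sentence outside $I$. Also $\mathcal E(F)\ge\theta\,\mathcal E_I(F)$, by monotonicity in the mask. Therefore
$$\|G\|^2\le\sum_{|I|=r}2v^r\mathcal E_I(F)\le2(dv)^r\theta^{-1}\mathcal E(F).$$
The inverse spectral gap thus satisfies
$$t_{\rm rel}\le2(4b)^{2L+2}(dv)^r/\theta.$$
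For a reversible positive semidefinite kernel, $t_{\rm mix}\le\lceil t_{\rm rel}\log(4/\min\pi)\rceil$ [11, Ch. 12]. Since $\min\pi\ge v^{-d}$ and $d=s^L$, the proposition follows. $\square$

## Appendix B. Propagation of close pairs

### B.1 Two lemmas on a random table

Recall that $\mu=m^2/v^{s-1}$.

**Lemma 1.** *Fix $s$ and $\eta\in(0,1/2)$, and suppose $m\ge v^\eta$ and $\mu\le1$. Let $\Gamma$ be a graph on $[v]^s$ with mean degree $\Delta$ and maximum degree at most $2\Delta$, where $v^\eta\le\mu\Delta\le v^{1-\eta}$. For large $v$ and a uniform table $R$, with probability at least $1-\exp(-v^{\eta/3})$, every degree of $R^*\Gamma$ equals $(1+O(v^{-\eta/4}))\mu\Delta$.*

**Proof.** Write $n=v^s$ and $\xi=v^{-\eta/4}$. Fix a symbol $a$ and reveal its rules $x_1,\dots,x_m$ in order. Let $B_i$ be the union of the $\Gamma$-neighbourhoods of the first $i$ rules. Then
$$|B_i|/n\le2m\Delta/n=2\mu\Delta/(mv)\le2v^{-\eta}.$$

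A uniform tuple has on average $\Delta$ neighbours. By double counting, on average at most $2\Delta|B_{i-1}|/n$ of them lie in $B_{i-1}$. The conditional law of $x_i$ is within total variation distance $m/n\le1/v$ of uniform. So the increment $|B_i|-|B_{i-1}|$ lies in $[0,2\Delta]$ and has conditional mean $(1+O(\xi))\Delta$.

By the Azuma–Hoeffding inequality, $|B_m|=(1+O(\xi))m\Delta$ except with probability $2\exp(-\Omega(\xi^2m))$. As $\Delta\ge v^\eta$, the same estimate holds for $B=B_m\setminus\{x_1,\dots,x_m\}$. Condition on rules of $a$ for which it holds.

For $b\ne a$, let $I_b$ indicate that $b$ has a rule in $B$. The degree of $a$ is $\sum_bI_b$. We have
$$1-e^{-t}\le\mathbb EI_b\le t,\qquad t=\frac{m|B|}{n-m}=(1+O(\xi))\frac{\mu\Delta}v=O(v^{-\eta}).$$
The expected degree is thus $(1+O(\xi))\mu\Delta$.

The indicators that the remaining rules lie in $B$ are sampled without replacement, so they are negatively associated. Increasing functions of disjoint groups of such variables are again negatively associated [12]. This applies to the $I_b$, so their sum obeys the usual Chernoff bounds [13]. A relative deviation of $\xi$ has probability at most $2\exp(-\Omega(\xi^2\mu\Delta))$.

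Both failure probabilities are $\exp(-\Omega(v^{\eta/2}))$. A union bound over $a$ completes the proof. $\square$

**Lemma 2.** *Condition on the first $\ell$ tables. Suppose a graph $H$ on $[v]$ has minimum degree at least $\sigma v$, and $D_\ell\le D$ on its edges. Then $D^+_{\ell+1}\le sD$, except with probability at most $v^2\exp(-m\sigma^s)$.*

**Proof.** Fix $a\ne b$ and reveal one rule $x$ of $a$ in $R_{\ell+1}$. At least $\sigma^sv^s$ tuples are adjacent to $x$ in $H$ in every coordinate. If one of them is a rule of $b$, then $D_{\ell+1}(a,b)\le sD$. The rules of $b$ form a uniform $m$-subset of $[v]^s\setminus\{x\}$, so they miss all these tuples with probability at most $\exp(-m\sigma^s)$. Sum over pairs. $\square$

### B.2 Proof of Theorem 2(b)

We may assume $\varepsilon\le1/2$. Let $m_1\le m$ be the least positive integer with $sm_1^2/v^{s-1}\ge1+\varepsilon$, and let $m_2=\lceil m_1/2\rceil$. Keeping the first $m_i$ rules of each symbol gives a uniform table with $m_i$ rules. As $v\to\infty$, the corresponding values of $\kappa$ tend to $1+\varepsilon$ and $(1+\varepsilon)/4$.

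Put $h=v^{7/8}$. We construct graphs $H_\ell$ on $[v]$, determined by the first $\ell$ tables, with three properties:

- every edge has $D_\ell=1$;
- the mean degree lies in $[h/8,2h]$;
- the maximum degree is at most twice the minimum degree.

Take for $H_0$ a regular graph of even degree close to $h$. Given $H_\ell$, let $R$ consist of the first $m_1$ rules of each symbol in $R_{\ell+1}$ if $\bar\delta(H_\ell)\le h$, and of the first $m_2$ otherwise. Set $H_{\ell+1}=R^*H_\ell^{\square s}$.

Lemma 1 applies with $\eta=1/10$. Except with probability $\exp(-v^{1/30})$, all new degrees equal $(1+\varepsilon+o(1))\bar\delta(H_\ell)$ in the first case, and $(1+\varepsilon+o(1))\bar\delta(H_\ell)/4$ in the second. The three properties therefore persist.

At each level, Lemma 2 applies with $D=1$ and $\sigma=v^{-1/8}/16$. Here
$$m\sigma^s\ge c(s)\,v^{(s-1)/2-s/8}\ge c(s)\,v^{1/4}.$$
A union bound over $K=\lfloor\exp(v^{1/40})\rfloor$ levels shows that $D^+_L\le s$ for all $L\le K$, except with probability $\exp(-v^{1/40})$.

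On this event $r\le s^2$, and Proposition 1 gives the mixing bounds. Finally, $D_K^+\le s^K$ always holds, so (1) gives
$$\gamma\le1/K+\exp(-v^{1/40})\le3\exp(-v^{1/40}).\qquad\square$$

## Appendix C. Proof of Theorem 3

Write $\Lambda=\Lambda_s(\beta)$ and note that $\mu=v^{-\beta+o(1)}$. For a pattern $T$, let $|T|$ be its number of leaves and $T_u$ the pattern rooted at its node $u$. Define $w=1$ on leaves and
$$w(u)=\min\Big(1,\ \sum_{c\in T\text{ child of }u}w(c)-\beta\Big)$$
at internal nodes. Write $w(T)$ for the value at the root. By induction, every $\beta$-flow is at most $w$.

### C.1 Values of the flow problem

Given a flow, let $n_j$ be the number of nodes at distance $j$ from the root, and let $\Phi_j$ be the sum of their values. Then
$$\Phi_j\le n_j,\qquad\Phi_{j+1}\ge\Phi_j+\beta n_j,\qquad\Phi_1\ge\beta.\tag{13}$$
Hence $N_K\ge\beta(1+\beta)^{K-1}$ and $\Lambda\ge1+\beta$. For integer $\beta$, the $(1+\beta)$-ary tree with $\phi\equiv1$ attains this rate.

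Now let $\beta=1/q$ and let $\lambda$ solve (10). If $i,j\ge0$ are integers with $i+j\le q+1$, convexity and monotonicity give $\lambda^{-i}+\lambda^{-j}\ge1$. Equivalently,
$$\lambda^i+\lambda^j\ge\lambda^{i+j}.\tag{14}$$

If $T$ carries a flow, then $w$ is a flow and $qw$ is integer valued. At an internal node $u$, lower the integers $qw(c)$ of its children, keeping them nonnegative, until their sum is $qw(u)+1\le q+1$. Repeated use of (14) gives
$$\sum_c\lambda^{qw(c)}\ge\lambda\cdot\lambda^{qw(u)}.$$
Summing level by level shows that $N_K\ge\lambda^{K-q}$.

Conversely, grow a pattern downward from a root of value $1$. Give a node of value $i/q<1$ one child, of value $(i+1)/q$. Give a node of value $1$ two children, of values $\lfloor(q+1)/2\rfloor/q$ and $\lceil(q+1)/2\rceil/q$. By (10), the sum of $\lambda^{q\phi}$ grows by exactly $\lambda$ per level. Thus $N_K\le\lambda^{K+q}$ and $\Lambda=\lambda$.

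### C.2 Lower bound on the exponent

For a pattern $T$ of height $\ell$, let $H_T$ join two symbols at level $\ell$ if they have derivations that differ exactly at the nodes of $T$. For $\ell=0$, this is the complete graph.

For $\ell\ge1$, we have $H_T=R_\ell^*\Gamma_T$. Here $\Gamma_T$ joins two tuples that are adjacent in $H_{T_c}$ at each child $c\in T$ of the root, and equal in the other positions. The degree of a tuple in $\Gamma_T$ is the product of the degrees of these coordinates. In particular,
$$\bar\delta(\Gamma_T)=\prod_c\bar\delta(H_{T_c}).$$

In a closest pair of derivations, equal symbols have equal subtrees. Unequal symbols at an internal node always have an unequal child. So the nodes where the two derivations differ form a pattern, and
$$D_K(a,b)=\min\{|T|:\ T\text{ has height }K,\ ab\in H_T\}.$$

Fix $K>j:=\lceil1/\beta\rceil$ and let $v\to\infty$. There are finitely many patterns of height at most $K$. For each one, apply (9) and Markov's inequality with a factor $\log v$, conditionally on the lower tables. Together with $\bar\delta(H_T)\le v$, induction shows that with probability $1-o(1)$ all these patterns satisfy
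$$\bar\delta(H_T)\le v^{w(T)+o(1)}.$$
A graph with an edge has mean degree at least $2/v$. On this event, for large $v$, every pattern $T$ of height $K$ for which $H_T$ has an edge therefore satisfies $w(T)\ge-1$.

Such a pattern has a node $u$ with $w(u)\ge0$ within distance $j$ of the root. Otherwise all values up to that distance are negative, and each of the last $j$ steps toward the root lowers $w$ by at least $\beta$. This would give $w(T)<-j\beta\le-1$.

In $T_u$, delete every node with negative $w$, together with its descendants. Each remaining internal node keeps a child, and $w$ is a $\beta$-flow on what remains. Since $N_K$ is nondecreasing, $|T|\ge N_{K-j}$.

Thus $D_K^-\ge N_{K-j}$ with probability $1-o(1)$. By (1), $\liminf_v\gamma\ge K^{-1}\log_sN_{K-j}$. Letting $K\to\infty$ gives
$$\liminf_v\gamma\ge\log_s\Lambda.$$

### C.3 Upper bound on the exponent

If $\Lambda=s$, the bound $\gamma<1$ suffices. Assume $\Lambda<s$. Then $\beta<s-1$ by App. C.1, so $\alpha>0$.

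**Patterns with root value one.** We claim that there are patterns of arbitrarily large height $h$, with $O(\Lambda^h)$ leaves, that carry a flow of root value $1$.

Let $t_0=\beta/(s-1)$, so that $1+\beta/t_0=s$. Choose $t_0<t_1<t_2<1$ with $\lambda:=1+\beta/t_2>\Lambda$. Take a pattern of height $K$ with $N_K\le\Lambda^K$ leaves, and a flow on it. By (13), $\Phi_{i+1}\ge\lambda\Phi_i$ whenever $\Phi_i\le t_2n_i$. For large $K$, there must therefore be a first $j\in[1,K]$ with $\Phi_j>t_2n_j$. It satisfies
$$\Lambda^K\ge n_j\ge\beta\lambda^{j-1}.$$
In particular, $K-j\to\infty$ as $K\to\infty$.

At least $(t_2-t_1)n_j$ nodes at distance $j$ have value at least $t_1$. One of them is the root of a pattern of height $K-j$ with $O(\Lambda^K\lambda^{-j})=O(\Lambda^{K-j})$ leaves.

Placing $s$ copies of a pattern of root value $t>t_0$ under a new root permits the value $\min(1,st-\beta)$. Since $st-\beta-t_0=s(t-t_0)$, a bounded number of these operations raises $t_1$ to $1$. This proves the claim.

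**Realizing a pattern.** Fix such a pattern $T$, of height $h$ and with flow $\phi$. Delete the nodes of value zero and their descendants. The flow inequalities still hold. Define $\psi$ from the top down by
$$\psi(\text{root})=1-\frac\alpha{2s},\qquad\psi(c)=\phi(c)\,\frac{\psi(u)+\beta}{\sum_{c'}\phi(c')},$$
where $u$ is the parent of $c$ and the sum runs over the children of $u$ in $T$. By induction, $0<\psi<\phi\le1$ everywhere, and $\sum_c\psi(c)=\psi(u)+\beta$.

We show that, with probability $1-o(1)$, each $H_{T_u}$ contains a spanning subgraph whose degrees are $v^{\psi(u)+o(1)}$ and are equal up to a factor $1+o(1)$. At a leaf, choose any regular graph of such a degree. At an internal node $u$, form the product graph of App. C.2 from the subgraphs at its children. This graph depends only on lower tables. All its degrees are $(1+o(1))\Delta$, where
$$\mu\Delta=v^{\sum_c\psi(c)-\beta+o(1)}=v^{\psi(u)+o(1)}.$$
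Since $\alpha>0$ and the finitely many values of $\psi$ lie strictly between $0$ and $1$, Lemma 1 applies with a small fixed $\eta$. A union bound over the nodes of $T$ completes the induction.

At the root, Lemma 2 applies with $D=|T|$ and $m\sigma^s=v^{\alpha/2+o(1)}$. So $D^+_{h+1}\le s|T|$ with probability $1-o(1)$. By (1),
$$\limsup_v\gamma\le\frac{\log_s(s|T|)}{h+1}\le\frac{h\log_s\Lambda+O(1)}{h+1}.$$
Letting $h\to\infty$ completes the proof of Theorem 3. $\square$
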